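# A Square-Root Law for Auxiliary Models in Federated Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated split learning (FSL) methods give the clients a small auxiliary model so that they can train without waiting for the server. Existing analyses do not say how much server feedback an auxiliary model of a given size can save. We answer this question for smooth residual server networks of arbitrary width and depth. Using an auxiliary model made of $k$ server units, our algorithm FSL-TWIN trains both sides to an $\epsilon$-stationary point with $\mathcal O(1+1/(\sqrt k\,\epsilon^2))$ alignments. It has no error floor and needs no learnability assumption. The square root is optimal: if the clients retain $S\le\epsilon^{-2}/\mathrm{polylog}$ bits after each alignment, then $\tilde\Omega(1/(\sqrt S\,\epsilon^2))$ alignments are necessary, however the auxiliary model is designed or fitted. Finally, after one download of $\mathcal O(\epsilon^{-3})$ units, the whole network can be trained with no further feedback.

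## 1 Introduction

**1) Background and Motivation:** In split learning (SL), clients run the first layers of a network and a server runs the rest (Vepakomma et al., 2018). Every update waits for a gradient from the server. Auxiliary models remove this wait by imitating the server locally.

FSL-SAGE (Nair et al., 2025) refits its auxiliary models to the server's cut-layer gradients every $l$ rounds, a step called *alignment*. It bounds the squared gradient of the end-to-end loss after $T$ rounds by $\mathcal O(1/\sqrt T)$ plus the approximation error of the auxiliary class.

This bound does not establish that auxiliary models save anything. The approximation error need not be small when the auxiliary model is much smaller than the server. Even when it vanishes, the bound asks for order $\epsilon^{-4}$ alignments at fixed $l$ to reach gradient norm $\epsilon$. Large-batch SL needs only $\mathcal O(\epsilon^{-2})$ replies and no auxiliary model. We therefore ask:

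*How much feedback can an auxiliary model replace when it is too small to approximate the server to the target accuracy?*

**2) Technical Challenges:** First, the server is being trained, so the auxiliary model has a moving target. If a subnetwork and the full network each follow their own gradients, the usual bounds on their distance grow exponentially with training time. Second, subsampling a deep network gives biased gradients. Third, a lower bound must allow the auxiliary model to encode the server in any way. Over a whole run the server may transmit more bits than its own description contains, so counting total communication is not enough.

**3) Main Contributions:**

- We propose FSL-TWIN, in which the server follows the auxiliary model between alignments. With $\mathcal O(l^2)$ auxiliary units and one alignment every $l$ rounds, it keeps the convergence rate of large-batch SL (Theorem 1). The constants do not depend on width, depth or dimension.
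- A lazy version needs no feedback after an initial download whose number of units is independent of the server's size (Theorem 2).
- We prove that no auxiliary model of $S$ bits can save more than a factor $\tilde{\mathcal O}(\sqrt S)$ in the worst case, for $S$ up to about $\epsilon^{-2}$ (Theorem 3). This holds with unlimited uploads and unlimited computation. It determines the optimal trade-off up to logarithms (Corollary 4).

## 2 Related Work

**1) Auxiliary Models:** Local estimates of backpropagated gradients appear in Jaderberg et al. (2017). Han et al. (2021), Mu and Shen (2023) and Zihad et al. (2026) use local losses in SL. Kou et al. (2026) add zeroth-order client updates and obtain $\mathcal O(1/\sqrt T)$ rates under a distribution-drift assumption. FSL-SAGE is closest to our question. It allows general smooth servers, whereas we use residual structure. We know of no earlier matching bounds relating auxiliary size to feedback.

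**2) Proxies and Variance Reduction:** A proxy loss with a similar Hessian reduces the number of exact gradients needed (Woodworth et al., 2023; Chayti and Karimireddy, 2024). Such a proxy is a function of all parameters, which an SL client cannot store. Our estimators use the recursion of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), nested across layers as in Zhang and Xiao (2021).

**3) Mean-Field Networks:** We use the residual scaling studied by Chizat (2025), whose approximation bounds concern a fixed training horizon. We also borrow the virtual particle idea of Das and Nagaraj (2023) and Tankala et al. (2025): a particle is updated passively until it is used once to drive the others. We apply it to both units and data samples.

**4) Lower Bounds:** Our construction hides a chain of directions, following Carmon et al. (2020). Low-dimensional chains are already known for ordinary gradient queries (arXiv:2612.39689; arXiv:2612.42959). Ours must also divide each link between the client and a server network. The multi-round bounds of Arjevani and Shamir (2015) restrict how iterates are formed, and we impose no such restriction. The memory argument adapts big-key cryptography (Bellare et al., 2016) and the multi-instance method for bounded advice (see Chung et al., 2020).

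## 3 The Proposed FSL-TWIN Algorithm

**1) System Setting:** As in FSL-SAGE, there are $m$ clients, an $F$-server that aggregates their updates, and an $S$-server that holds the large model. We call the clients and the $F$-server together the *client side*, and the $S$-server simply the *server*. A labelled sample $\xi$ is drawn from the uniform mixture of the clients' distributions.

The client-side model has parameters $x\in\mathbb R^d$ and produces cut-layer features $z(x;\xi)\in\mathbb R^p$. The server has $N$ *units* $\phi_j$, such as neurons or small subnetworks, partitioned into residual blocks $\mathcal B_1,\dots,\mathcal B_D$. Unit $j$ has trainable parameters $w_j\in\mathbb R^q$. The functions $\phi_j$ may differ, for example through frozen pretrained weights. With $\theta=(x,w_1,\dots,w_N)$, the objective is

$$
u_0=z(x;\xi),\qquad u_i=u_{i-1}+\frac1N\sum_{j\in\mathcal B_i}\phi_j(u_{i-1},w_j),\qquad f(\theta)=\mathbb E_\xi F(u_D;\xi). \tag{1}
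$$

The loss $F$ depends on $\xi$ through its label and is known to both sides. We use the norm $\|\theta\|^2=\|x\|^2+\frac1N\sum_j\|w_j\|^2$. The corresponding gradient $\nabla f$ has blocks $\partial_xf$ and $N\partial_{w_j}f$, and its norm is at least the Euclidean gradient norm.

A *trace* $\tau=(u_0,\dots,u_D,a_0,\dots,a_D)$ is a list of estimated activations and backward gradients for one sample. Let $\Pi$ be the projection onto the ball of radius $Le^L$, with $L$ as in Assumption 1 below. Given $(\theta,\tau,\xi)$ and $j\in\mathcal B_i$, evaluate $\phi_j$ and its derivatives at $(u_{i-1},w_j)$, and put

$$
\psi_j=(\partial_u\phi_j)^\top\Pi a_i,\qquad G_j=(\partial_w\phi_j)^\top\Pi a_i,\qquad G_c=(\partial_xz)^\top\Pi a_0 .
$$

Write $G=(G_c,G_1,\dots,G_N)$. Backpropagation produces the *exact trace*, which satisfies

$$
u_i=z+\frac1N\sum_{j\in\mathcal B_{\le i}}\phi_j,\qquad a_i=\nabla F(u_D)+\frac1N\sum_{j\in\mathcal B_{>i}}\psi_j. \tag{2}
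$$

For this trace, $\|a_i\|\le L\prod_{i'}(1+L|\mathcal B_{i'}|/N)\le Le^L$. Hence $\Pi$ is inactive and $\mathbb E_\xi G=\nabla f(\theta)$.

**2) The FSL-TWIN Algorithm:** *Weights of rate $b$* are independent variables $\omega_1,\dots,\omega_N$, each equal to $1/b'$ with probability $b'/N$ and zero otherwise, where $b'=\min\{b,N\}$. We write $\delta Y=Y^{t+1}-Y^t$. Training consists of *epochs* of $l$ rounds.

> **Algorithm 1: One epoch of FSL-TWIN.**
>
> 1. Shared randomness selects, independently for each $t<l$, a mini-batch $X_t$ of $l$ samples and two sets of weights $\omega^t,\tilde\omega^t$ of rate $l$. The auxiliary model $\mathcal A$ consists of the units that receive a nonzero weight.
> 2. *Alignment.* Let $\tau^0(\xi)$ be the exact trace at the current parameters $\theta^0$. One ordinary SL exchange computes $g^0$, the average of $G$ over $b_0$ fresh samples. The server also sends $(\phi_j,w_j,g_j^0)_{j\in\mathcal A}$ and the traces of the samples in $\bigcup_tX_t$.
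> 3. For $t=0,\dots,l-1$, set $\theta^{t+1}=\theta^t-\eta g^t$ and update
>
> $$\delta u_i=\delta z+\sum_{j\in\mathcal B_{\le i}}\omega_j^t\,\delta\phi_j\qquad(i=0,\dots,D), \tag{3}$$
>
> $$\delta a_i=\delta\nabla F(u_D)+\sum_{j\in\mathcal B_{>i}}\tilde\omega_j^t\,\delta\psi_j\qquad(i=D,\dots,0), \tag{4}$$
>
> $$\delta g=\frac1l\sum_{\xi\in X_t}\delta G. \tag{5}$$

Step 3 requires no message from the server. Equations (3) and (4) involve only units in $\mathcal A$. In (5), the update of $g_j$ involves only $w_j$ and the traces of $X_t$. The client side can therefore run the recursion exactly for $x$, for $\mathcal A$ and for the $l^2$ selected samples. Each client keeps the traces of its own samples, and the $F$-server forms the sum in (5).

The client side uploads the traces $\tau^t,\tau^{t+1}$ of $X_t$. From them the server updates **all** $N$ units by the same formula. The two copies of each auxiliary unit thus remain identical.

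We have $\mathbb E|\mathcal A|\le k:=2l^2$. The increments (3) and (4) do not change across a block with no auxiliary unit, so the client side can skip such blocks. Besides the descriptions of its units, it stores $\mathcal O(d+kq+kp\min\{D,k\})$ numbers in expectation.

**Lazy FSL-TWIN** changes only Step 2. It obtains $\tau^0$ by replacing the factors $1/N$ in the two equations of (2) with two fresh sets of weights of rate $b_0$, and computes $g^0$ from these traces. The client side downloads at the start every unit that will receive a nonzero weight in any epoch, and keeps all of them updated. It can then perform Step 2 itself and upload the traces that the server needs.

## 4 Theoretical Convergence Analysis

**Assumption 1 (Smoothness).** For all $\xi$ and $j$, the maps $z(\cdot;\xi)$, $\phi_j$ and $F(\cdot;\xi)$ are $L$-Lipschitz and have $L$-Lipschitz derivatives. The initial loss exceeds $\inf f$ by at most $\Delta$.

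All proofs are in Appendix B, and $\epsilon\in(0,1)$ throughout.

### 4.1 Convergence of FSL-TWIN without an Error Floor

**Theorem 1 (Convergence of FSL-TWIN).** Under Assumption 1, there are $\eta,C>0$ depending only on $L$ such that, for all $l,b_0\ge1$ and every multiple $T$ of $l$, the first $T$ iterates satisfy

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{C\Delta}{T}+\frac C{b_0}. \tag{6}
$$

In particular, take $b_0=\lceil2C/\epsilon^2\rceil$. With at most $k=2l^2$ auxiliary units in expectation, a uniformly random iterate satisfies $\mathbb E\|\nabla f\|^2\le\epsilon^2$ after

$$
\mathcal O\Big(1+\frac{\Delta}{\sqrt k\,\epsilon^2}\Big)\quad\text{alignments.}
$$

The right side of (6) does not depend on $l$. A random subnetwork of $k$ units typically has squared approximation error of order $1/k$, yet the theorem holds for $\epsilon^2\ll1/k$. The auxiliary size controls how often the server must reply and places no limit on accuracy.

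### 4.2 Convergence of Lazy FSL-TWIN

**Theorem 2 (Training without Feedback).** Suppose also that $\|\phi_j\|\le L$. Then Lazy FSL-TWIN satisfies (6). It reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ with a single message from the server, which contains $\mathcal O(\epsilon^{-2}+\Delta\epsilon^{-3})$ units in expectation.

The guarantee concerns the full network (1), including all units that the clients never see.

### 4.3 Optimality of the Square Root

**Definition 1.** An *$(S,U,R)$-protocol* uses shared randomness and runs for $R$ epochs. Each epoch has three steps.

1. The server, which knows its network and all earlier uploads, sends an $S$-bit string.
2. The client side starts from this string, the epoch number and the shared randomness. It adaptively evaluates $z$ and $\partial_xz$ on its samples at most $U$ times, at arbitrary parameters.
3. The client side uploads anything it wishes.

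At the end, the server outputs $\hat\theta$. Computation and working memory within an epoch are unlimited.

A client side with persistent state can upload that state and have it returned. The definition therefore covers any method whose client-side state after an alignment fits in $S$ bits. This state includes the client-side model, the auxiliary model, optimizer variables and cached gradients.

**Theorem 3 (Lower Bound for Arbitrary Auxiliary Models).** There are absolute constants $c,C>0$ with the following property. Let $S,U\ge1$, $\Delta\in(0,1]$ and $\Lambda=\log(4SU/\epsilon)$, and suppose that

$$
S\le\frac{c}{\Lambda^{13}\epsilon^2},\qquad 1\le R\le\frac{c\,\Delta}{\Lambda^{11}\sqrt S\,\epsilon^2}.
$$

For every $(S,U,R)$-protocol and every $N\ge CS^2\Lambda^3$, there is an instance satisfying Assumption 1 with $L=2$ on which $\|\nabla f(\hat\theta)\|>\epsilon$ with probability greater than $1/2$. The instance has one sample and $d,p=\mathcal O(\Lambda^2)$. Its server is one block of $N$ frozen cosine neurons, each specified by $\mathcal O(\log N)$ bits.

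To compare the bounds in the same currency, we count bits in both. Call an instance *compact* if the following are all at most $\log^3(1/\epsilon)$:

- $d$, $p$, $q$, $D$ and $\log N$;
- the description length of a unit, in a dictionary known to both sides;
- the logarithms of the magnitudes of the initial parameters and activations.

**Corollary 4 (Square-Root Law).** Let $L=2$, $\Delta=1$ and $U=\lceil\epsilon^{-A}\rceil$ for a fixed $A\ge4$. Suppose $\mathrm{polylog}(1/\epsilon)\le S\le\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$. The least $R$ for which an $(S,U,R)$-protocol finds an $\epsilon$-stationary point of every compact instance with probability at least $1/2$ is

$$
R=\tilde\Theta\Big(\frac1{\sqrt S\,\epsilon^2}\Big).
$$

Thus, in the worst case, distillation, gradient matching and learned compression can improve on random subnetworks by at most logarithmic factors.

## 5 Conclusion

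For smooth residual servers, an auxiliary model divides the required feedback by the square root of its size, and this is optimal up to size about $\epsilon^{-2}$. The size needed to remove feedback entirely lies between about $\epsilon^{-2}$ and $\epsilon^{-3}$, and we leave its exponent open. Our upper bounds rely on the $1/N$ scaling in (1), and their constants are exponential in a polynomial of $L$. With several clients, aggregation through the $F$-server still occurs in every round. We have not evaluated the method experimentally.

## References

- Arjevani and Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Bellare, Kane and Rogaway. Big-key symmetric encryption: Resisting key exfiltration. CRYPTO, 2016.
- Carmon, Duchi, Hinder and Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- Chayti and Karimireddy. Optimization with access to auxiliary information. TMLR, 2024.
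- Chizat. The hidden width of deep ResNets. arXiv:2509.10167, 2025.
- Chung, Guo, Liu and Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- Das and Nagaraj. Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. NeurIPS, 2023.
- Fang, Li, Lin and Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689.
- Han, Bhatti, Lee and Moon. Accelerating federated learning with split learning on locally generated losses. ICML Workshop, 2021.
- Jaderberg et al. Decoupled neural interfaces using synthetic gradients. ICML, 2017.
- Kou, Chen, Yang and Shen. Lean clients, full accuracy. arXiv:2601.09076, 2026.
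- Mu and Shen. Communication and storage efficient federated split learning. ICC, 2023.
- Nair, Lin, Ju, Talebi, Bentley and Liu. FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation. ICML, 2025.
- Nguyen, Liu, Scheinberg and Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- Tankala, Nagaraj and Raj. Beyond propagation of chaos. arXiv:2503.13115, 2025.
- Vepakomma, Gupta, Swedish and Raskar. Split learning for health. arXiv:1812.00564, 2018.
- Woodworth, Mishchenko and Bach. Two losses are better than one. ICML, 2023.
- Zhang and Xiao. Multilevel composite stochastic optimization via nested variance reduction. SIAM Journal on Optimization, 2021.
- Zihad, Owino, Tang and Huang. Decoupled split learning via auxiliary loss. arXiv:2601.19261, 2026.

## A Notation

The constant $C$ may change from line to line. It depends only on $L$, and in Appendix B.3 it is absolute. We write $i(j)$ for the block containing unit $j$.

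Equations (3) and (4) define $\tau^t(\xi)$ for every possible sample, although the algorithm stores only a few of these traces. We put $|Y|^2=\mathbb E\|Y\|^2$, where the expectation covers the algorithm's randomness and an independent sample $\xi$. Because of the projection $\Pi$, the maps $\psi_j$, $G_j$ and $G_c$ are bounded by $C$ and are $C$-Lipschitz in their arguments.

## B Proofs

### B.1 Proof of Theorem 1

We begin with two elementary facts.

**Lemma 1 (Sampling and Propagation).**

(a) Let $\omega$ have rate $b\ge1$, and order the blocks either forward or backward. Suppose each $Y_j$ depends only on weights in blocks preceding $i(j)$ and on variables independent of $\omega$. Then, for sums over any fixed set of units,

$$
\Big|\sum_j(\omega_j-\tfrac1N)Y_j\Big|^2\le\frac1{bN}\sum_j|Y_j|^2,\qquad\Big|\sum_j\omega_jY_j\Big|^2\le\frac4N\sum_j|Y_j|^2 .
$$

(b) If nonnegative numbers satisfy $c_i\le A+\frac CN\sum_{j\in\mathcal B_{\le i}}c_{i(j)-1}$ for $0\le i\le D$, then $c_i\le Ae^C$. The analogous statement holds in backward order.

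*Proof.* (a) Each $\omega_j$ has mean $1/N$ and variance at most $1/(bN)$. For $j\ne j'$, with the block of $j'$ not preceding that of $j$, the weight $\omega_{j'}$ is independent of $(\omega_j,Y_j,Y_{j'})$. Cross terms therefore vanish, which gives the first bound. The second follows from it and Cauchy–Schwarz. (b) Induction gives $c_i\le A\prod_{i'\le i}(1+C|\mathcal B_{i'}|/N)$. ∎

Fix an epoch. Define the *defects* of a trace as its errors in (2):

$$
e_i=u_i-z-\frac1N\sum_{j\in\mathcal B_{\le i}}\phi_j,\qquad e_i'=a_i-\nabla F(u_D)-\frac1N\sum_{j\in\mathcal B_{>i}}\psi_j .
$$

Let $\bar G^t=\mathbb E_\xi G(\theta^t,\tau^t(\xi),\xi)$. Let $\mathcal E$ bound $|e_i|^2$, $|e_i'|^2$ and $|g-\bar G|^2$ at $t=0$, for all $i$. In Algorithm 1 the initial defects vanish and $G$ is bounded, so we may take $\mathcal E=C/b_0$.

**1. Increments.** Lemma 1(a) and (3) give

$$
|\delta u_i|^2\le2L^2|\delta x|^2+\frac{8L^2}N\sum_{j\in\mathcal B_{\le i}}\big(|\delta u_{i(j)-1}|^2+|\delta w_j|^2\big).
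$$

Hence $|\delta u_i|^2\le C|\delta\theta|^2$ by Lemma 1(b). Since $\tilde\omega^t$ is independent of the forward update, (4) similarly gives

$$
|\delta a_i|^2\le C|\delta\theta|^2+\frac CN\sum_{j\in\mathcal B_{>i}}|\delta a_{i(j)}|^2 .
$$

So $|\delta a_i|^2\le C|\delta\theta|^2$, and consequently

$$
\frac1N\sum_j\big(|\delta\phi_j|^2+|\delta\psi_j|^2\big)+|\delta G|^2\le C|\delta\theta|^2 . \tag{B.1}
$$

The same calculation with exact traces and deterministic weights $1/N$ shows that exact activations and $\nabla f$ are $C$-Lipschitz in $\theta$.

**2. Defects.** The traces may be biased, but their defects are martingales in $t$, because

$$
\delta e_i=\sum_{j\in\mathcal B_{\le i}}(\omega^t_j-\tfrac1N)\delta\phi_j,\qquad\delta e_i'=\sum_{j\in\mathcal B_{>i}}(\tilde\omega^t_j-\tfrac1N)\delta\psi_j .
$$

The function $\xi\mapsto\delta G$ in round $t$ depends on mini-batches only through those used before $X_t$. Thus $g^t-\bar G^t$ is also a martingale, and its increment has second moment at most $|\delta G|^2/l$. Lemma 1(a) and (B.1) yield

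$$
|e_i^t|^2,\ |e_i'^{\,t}|^2,\ |g^t-\bar G^t|^2\ \le\ \mathcal E_t:=\mathcal E+\frac{C\eta^2}l\sum_{s<t}|g^s|^2 .
$$

**3. Gradient error.** Let $(\bar u,\bar a)$ be the exact trace at $\theta^t$. Subtracting (2) from the definition of $e_i$ gives

$$
|u_i-\bar u_i|^2\le2\mathcal E_t+\frac CN\sum_{j\in\mathcal B_{\le i}}|u_{i(j)-1}-\bar u_{i(j)-1}|^2 .
$$

Hence $|u_i-\bar u_i|^2\le C\mathcal E_t$. The backward equation then gives

$$
|a_i-\bar a_i|^2\le C\mathcal E_t+\frac CN\sum_{j\in\mathcal B_{>i}}|a_{i(j)}-\bar a_{i(j)}|^2,
$$

so $|a_i-\bar a_i|^2\le C\mathcal E_t$. By Jensen's inequality, $|\bar G^t-\nabla f(\theta^t)|^2\le C\mathcal E_t$. Therefore

$$
\sum_{t<l}|g^t-\nabla f(\theta^t)|^2\le Cl\mathcal E+C\eta^2\sum_{t<l}|g^t|^2 . \tag{B.2}
$$

**4. Descent.** Smoothness of $f$ gives

$$
f(\theta^{t+1})\le f(\theta^t)-\frac\eta2\|\nabla f(\theta^t)\|^2-\frac\eta2(1-C\eta)\|g^t\|^2+\frac\eta2\|g^t-\nabla f(\theta^t)\|^2 .
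$$

Sum this over the epoch and use (B.2). For a small enough constant $\eta$,

$$
\frac\eta2\sum_{t<l}|\nabla f(\theta^t)|^2+\frac\eta4\sum_{t<l}|g^t|^2\le\mathbb Ef(\theta^0)-\mathbb Ef(\theta^l)+C\eta l\mathcal E . \tag{B.3}
$$

Summing over the $T/l$ epochs proves (6). ∎

### B.2 Proof of Theorem 2

In the lazy version, the initial defects are $\sum_{j\in\mathcal B_{\le i}}(\omega_j-1/N)\phi_j$ and $\sum_{j\in\mathcal B_{>i}}(\tilde\omega_j-1/N)\psi_j$, with weights of rate $b_0$. Both $\phi_j$ and $\psi_j$ are bounded, so Lemma 1(a) bounds the second moments by $C/b_0$. Also $|g^0-\bar G^0|^2\le C/b_0$. Hence (B.3) holds with $\mathcal E=C/b_0$, and (6) follows.

Take $b_0=\lceil2C/\epsilon^2\rceil$, $l=\lceil1/\epsilon\rceil$ and $1+\lfloor2C\Delta/\epsilon\rfloor$ epochs. Each epoch uses at most $2b_0+2l^2=\mathcal O(\epsilon^{-2})$ units in expectation, which gives the stated total. ∎

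### B.3 Proof of Theorem 3

An average of bounded neurons can store $K$ arbitrary signs at amplitude about $1/\sqrt K$. We take $K$ somewhat larger than $S$. The client's function presents a sequence of locks, each opened by signs at fresh random addresses. We show that essentially one lock can be opened per epoch.

**The construction.** Let $r=\lceil C_1\Lambda\rceil$ for a large constant $C_1$. Let $K=2^\kappa$ be the least power of four with $K\ge2^{16}Sr$, and put $n=r\kappa=\mathcal O(\Lambda^2)$. Draw a uniformly random table $s:\{\pm1\}^\kappa\to\{\pm1\}$.

Take a complete binary tree of height $J$, where $1\le J\le2\log_2(1/\epsilon)$ will be chosen later. Number its nodes $1,\dots,V$ in post-order, so that $V\le2\epsilon^{-2}$ is the root. Each node $v$ has a *key* $\sigma_v$:

- A left leaf is an *address node*. Its key is a uniform tuple $(I_1,\dots,I_r)\in(\{\pm1\}^\kappa)^r$.
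- A right leaf $v$ is a *lock*. Its key is $(s(I_1),\dots,s(I_r))$, where $\sigma_{v-1}=(I_1,\dots,I_r)$.
- An internal node has a uniform key in $\{\pm1\}^r$.

The table and all non-lock keys are independent.

The vector $x$ has one *register* for each height and side, with the root counted as a right node. Node $v$ reads the register $x_v$ of its height and side, whose length $n_v\le n$ is that of its key. Thus $d=n+2Jr=\mathcal O(\Lambda^2)$.

Let $\chi(\vartheta)=\sin\vartheta$ for $|\vartheta|\le\pi/2$, and $\chi(\vartheta)=\operatorname{sign}\vartheta$ otherwise. For $v$ at height $h$, put

$$
\rho_v=2^{h/2},\qquad y_v(x)=\frac1{n_v}\langle\sigma_v,\chi(x_v/\rho_v)\rangle\in[-1,1].
$$

Fix smooth nondecreasing *gates* $\alpha,\beta,\zeta:\mathbb R\to[0,1]$ such that:

- $\alpha=0$ below $1/2$ and $\alpha=1$ above $5/8$;
- $\beta=0$ below $3/4$ and $\beta=1$ above $7/8$;
- $\zeta=0$ below $1/4$ and $\zeta'=1$ on $[1/2,1]$.

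Set $B_0=2$ and $B_h=2(B_{h-1}+2^{(h-1)/2})+2\cdot2^{h/2}$, so that $B_h\le C2^h$. Define recursively

$$
P_v=(1-\alpha(y_v))A_v+\alpha(y_v)B_h+\rho_v\zeta(y_v).
$$

Here $A_v=1+y_v$ for an address node and $A_v=0$ for a lock. For an internal node with left child $v'$ and right child $v''$,

$$
A_v=P_{v'}+\beta(y_{v'})P_{v''}+\rho_v\beta(y_{v'})\beta(y_{v''})(1+y_v).
$$

By induction, $0\le A_v\le B_h$ and $0\le P_v\le B_h+\rho_v$.

Let $\Gamma$ be the even function with $\Gamma(0)=0$ whose derivative is $0$ on $[0,\frac\pi2-\frac1n]$, is $1$ on $[\frac\pi2,\infty)$, and is linear in between. Let $H$ be the multilinear extension of $s$. Denote the two leaf registers by $(x^L_1,\dots,x^L_r)\in(\mathbb R^\kappa)^r$ and $x^R\in\mathbb R^r$. Define

$$
\Phi^\circ(x)=\sum_{a=1}^d\rho\,\Gamma(x_a/\rho)-P_V(x),\qquad\Sigma(x)=\frac1{2n}\sum_{a=1}^rH(\sin x^L_a)\sin x^R_a,\qquad\Phi=\Phi^\circ-\Sigma,
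$$

where $\rho$ is the scale of the register containing coordinate $a$. The client will hold $\Phi^\circ$ and the server will hold $\Sigma$.

**Lemma 2 (Regularity).** We have $\Phi(0)-\inf\Phi\le C2^J$ and $\|\nabla\Phi^\circ\|\le C2^{J/2}+\sqrt d$. Moreover, $\nabla\Phi^\circ$ is $Cn$-Lipschitz.

*Proof.* The first claim follows from $\Gamma\ge0$, $0\le P_V\le C2^J$ and $|\Sigma|\le1$.

Let $\gamma_h$ and $M_h$ be the largest norm and Lipschitz constant of $\nabla P_v$ at height $h$. Both are at most $C$ for $h=0$. Consider an internal node. Near any point, either $y_{v'}<3/4$ and $A_v=P_{v'}$, or $y_{v'}>5/8$ and $P_{v'}=B_{h-1}+\rho_{v'}\zeta(y_{v'})$. So locally $P_v=Q_1P_{\rm child}+2^hQ_2$ for a *single* child. Here $0\le Q_1\le1$, and $Q_1,Q_2$ are functions of $(y_v,y_{v'},y_{v''})$ with bounded first and second derivatives.

The gradients of these three $y$'s have norm at most $C2^{-h/2}$ and are $C2^{-h}$-Lipschitz. Hence

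$$
\gamma_h\le\gamma_{h-1}+C2^{h/2},\qquad M_h\le M_{h-1}+C2^{-h/2}\gamma_{h-1}+C .
$$

It follows that $\gamma_J\le C2^{J/2}$ and $M_J\le C(J+1)\le Cn$. Finally, $|\Gamma'|\le1$ and $\Gamma'$ is $n$-Lipschitz. ∎

**Lemma 3 (No Early Stationary Point).** If $y_V(x)<1/2$, then $\|\nabla\Phi(x)\|\ge1/(16n^2)$.

*Proof.* On $[-1,1]^\kappa$, both $H$ and its partial derivatives are bounded by one. If some coordinate has $|x_a|\ge\rho\pi/2$, then $\partial_aP_V=0$, so $|\partial_a\Phi|\ge1-1/(2n)$. Otherwise $P_V+\Sigma$ is a function of the variables $\chi_a=\sin(x_a/\rho)$, and $|\partial\Sigma/\partial\chi_a|\le1/(2n)$.

Call a node *done* if its $y$ is at least $1-1/(2n)$. Start at the root. While the current node is internal, has $y<1/2$ and has a child that is not done, move to the leftmost such child. The final node $v$ is not done. Its strict ancestors have $y<1/2$, and all left siblings of nodes on the path are done.

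No other node that reads the register $x_v$ affects $P_V$ at this point. Indeed, such a node lies strictly below the sibling of a strict ancestor of $v$. If that sibling is on the left, its gate $\alpha$ equals one. If it is on the right, its contribution is multiplied by a gate $\beta$ that equals zero.

The coefficient of $P_v$ in $P_V$ is one. The other occurrences of $y_v$ are gates $\beta(y_v)$ multiplying nonnegative terms. Therefore

$$
\frac{\partial P_V}{\partial y_v}\ge\alpha'(y_v)(B_h-A_v)+(1-\alpha(y_v))\frac{\partial A_v}{\partial y_v}+\rho_v\zeta'(y_v), \tag{B.4}
$$

and all three terms are nonnegative. We claim that every coordinate $a$ of $x_v$ satisfies

$$
\sigma_{v,a}\,\frac{\partial(P_V+\Sigma)}{\partial\chi_a}\ge\frac1{4n}. \tag{B.5}
$$

If $y_v\ge1/2$, the third term of (B.4) is at least one. If $y_v<1/2$ and $v$ is not a lock, the second term is at least one, since any children of $v$ are done. In both cases the left side of (B.5) is at least $1/n-1/(2n)$.

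In the remaining case, $v$ is a lock whose address node is done. Then $\|\sin x^L-\sigma_{v-1}\|_1\le1/2$, so $|H(\sin x_a^L)-\sigma_{v,a}|\le1/2$. The term $\Sigma$ now supplies (B.5).

Since $v$ is not done, some coordinate has $\sigma_{v,a}\chi_a<1-1/(2n)$. Then $\vartheta=\sigma_{v,a}x_a/\rho_v<\pi/2-1/n$, so $\Gamma'(\vartheta)\le0$ and

$$
-\sigma_{v,a}\partial_a\Phi\ge\frac{\cos\vartheta}{4n}+|\Gamma'(\vartheta)| .
$$

If $\vartheta\ge-\pi/2+1/(2n)$, then $\cos\vartheta\ge1/(4n)$. Otherwise $|\Gamma'(\vartheta)|\ge1/2$. ∎

Say that $x$ *hits* $v$ if $y_v(x)\ge1/4$.

**Lemma 4 (One Lock per Epoch).** Consider an $(S,U,R)$-protocol in which the server knows $s$ and the client side queries $\Phi^\circ$ and $\nabla\Phi^\circ$. If $R\le2^{J-1}$, the output hits the root with probability less than $1/2$.

*Proof.* Fix the protocol's randomness.

**1. What a query reveals.** All gates of a node that is not hit vanish near the query. Outside the gates, $y_v$ occurs only in the term $1+y_v$ of a non-lock node. For $v>1$, this term is multiplied in $P_V$ by $\beta(y_{v-1})$. For an internal node, this holds because $v-1$ is its right child. An address node $v>1$ is the first leaf below some right child, and $v-1$ is that child's left sibling.

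The answer to a query is therefore determined by the set of hit nodes, their keys, the keys of their non-lock successors, and $\sigma_1$. We let the oracle return this information.

**2. A truncated run.** Let $v_1<v_2<\cdots$ be the locks. In the *truncated run*, the oracle in epoch $t$ treats every node $\ge v_t$ as not hit. Its answers then involve only keys of nodes $<v_t$. In particular, the message of epoch $t$ is a function of $s$ and the keys of nodes $<v_{t-1}$, or of $s$ alone if $t=1$. It does not involve the address key $\sigma_{v_t-1}$.

The true and truncated runs coincide unless, for some $t$, a query in epoch $t$ of the truncated run hits a node $\ge v_t$. We bound the probability of this event, and of the truncated output hitting the root.

**3. Later nodes.** Let $\bar s$ be the mean of the table. By Chebyshev's inequality, $|\bar s|\le1/8$ except with probability $64/K$. Condition on such a table and on the keys of nodes $<v_t$. For $v>v_t$, the entries of $\sigma_v$ are independent with mean $0$ or $\bar s$. By Hoeffding's inequality, a given query of epoch $t$ hits $v$ with probability at most $e^{-r/128}$. The same bound applies to the output and the root, since $V>v_R$.

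**4. The current lock.** Let $Q$ be the probability, over $\sigma_{v_t-1}$ alone, that epoch $t$ hits $v_t$. Replay this epoch $S$ times with the same message and independent copies of $\sigma_{v_t-1}$. Then $\mathbb E Q^S$ is the probability that every replay hits its own copy of the lock.

List these copies and the address keys of the earlier locks. The list has at most $V+S$ independent uniform tuples, and it is independent of $s$. Call it *spread* if any $S$ of its members contain at least $7Sr/8$ distinct addresses. Among $Sr$ addresses, each repeats an earlier one with conditional probability at most $Sr/K\le2^{-16}$. Thus

$$
\Pr(\text{not spread})\le(V+S)^S\,2^{Sr}\,(2^{-16})^{Sr/8}=\big((V+S)2^{-r}\big)^S .
$$

Fix a spread list and all other non-lock keys. Also fix one of the $2^S$ possible messages, which we now treat as a constant. The replays then form a deterministic procedure that accesses the uniform table only through *tests* of the form

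$$
\sum_{a=1}^rs(I_a)\chi_a\ge r/4 ,
$$

where $(I_a)$ is a listed tuple and $\chi\in[-1,1]^r$. A passed test reveals $(s(I_a))_a$, so we omit all later tests of that tuple. We include the tests of each replay's own lock. There are at most $SUV$ tests, and if all replays succeed then at least $S$ tests pass.

Fix the positions of the first $S$ passed tests, in at most $(SUV)^S$ ways. Simulate the procedure by declaring exactly these tests passed, and by reading $s$ only on their tuples. If the positions are correct, the simulation agrees with the procedure up to the last of them. In that case the $Sr$ terms $s(I_a)\chi_a$ of these tests sum to at least $Sr/4$.

At most $Sr/8$ of the terms use an address that was read earlier. In the simulation, the other terms are martingale differences bounded by one. By Azuma's inequality, they sum to at least $Sr/8$ with probability at most $e^{-Sr/128}$. A union bound over messages and positions gives

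$$
\mathbb EQ^S\le\big((V+S)2^{-r}\big)^S+\big(2SUVe^{-r/128}\big)^S .
$$

By Jensen's inequality, $\mathbb EQ\le(V+S)2^{-r}+2SUVe^{-r/128}$.

Summing Steps 3 and 4 over epochs, queries and nodes gives a total probability of at most $64/K+CSUV^2e^{-r/128}$. This is less than $1/2$ when $C_1$ is large. ∎

**Realizing $\Sigma$ by neurons.** Expand $H(\chi)=\sum_{Y\subseteq[\kappa]}\hat s(Y)\prod_{i\in Y}\chi_i$. Parseval's identity and Cauchy–Schwarz give $\sum_Y|\hat s(Y)|\le\sqrt K$. Moreover,

$$
\prod_{i=1}^b\sin\vartheta_i=2^{-b}\sum_{\varsigma\in\{\pm1\}^b}\cos\Big(\sum_i\varsigma_i(\vartheta_i-\pi/2)\Big).
$$

So $\Sigma$ is a combination of at most $N_0=2r3^\kappa$ cosines, whose absolute coefficients sum to at most $\sqrt K/2$. The hypothesis on $N$ ensures $N\ge2N_0$.

Split each term with nonzero coefficient $\gamma$ into $\lceil N|\gamma|/\sqrt K\rceil$ equal parts. This produces at most $N/2+N_0\le N$ terms. After padding with zeros,

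$$
\Sigma(x)=\frac{\sqrt K}N\sum_{j=1}^Nc_j\cos(\langle\nu_j,x\rangle+\varphi_j),\qquad|c_j|\le1,\quad\|\nu_j\|^2\le\kappa+1 .
$$

A term is specified by one of $N_0$ cosines and a rational $c_j$ of $\mathcal O(\log N)$ bits. These neurons depend on no random variable other than $s$.

**Scaling.** For a large constant $C_2$, set

$$
M=C_2n,\qquad\mu=\frac1{M\sqrt K},\qquad\lambda=\frac{32n^2\epsilon}\mu .
$$

The hypothesis on $S$ gives $\lambda^2\le C\Lambda^{13}S\epsilon^2\le1$. Also $\epsilon^2\le\mu\lambda^2\le C\Lambda^{11}\sqrt S\epsilon^2$.

Let $J$ be the largest integer with $C_32^J\mu\lambda^2\le\Delta$, where $C_3\ge1$ is the constant of Lemma 2. Then $2^J\le\epsilon^{-2}$. For small $c$, the hypothesis on $R$ gives $2^{J-1}\ge R\ge1$.

Write $u=(u^{(1)},u')\in\mathbb R\times\mathbb R^d$. Start at $x=0$, and define

$$
z(x)=\big(\mu\lambda^2\Phi^\circ(x/\lambda),\,x\big),\qquad\phi_j(u)=\Big(-\frac{\lambda^2c_j}M\cos\big(\langle\nu_j,u'\rangle/\lambda+\varphi_j\big),\,0\Big),\qquad F(u)=u^{(1)} .
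$$

Then $f(x)=\mu\lambda^2\Phi(x/\lambda)$, whose initial gap is at most $\Delta$. Each $\phi_j$ and its first two derivatives are bounded by one. By Lemma 2, the first coordinate of $z$ has a $1$-Lipschitz gradient, whose squared norm is at most

$$
C\mu^2\lambda^2(2^J+d)\le C(\mu+d\mu^2)\le1 .
$$

Assumption 1 therefore holds with $L=2$.

Evaluating $z$ and $\partial_xz$ is equivalent to querying $\Phi^\circ$ and its gradient. By Lemma 4, with probability greater than $1/2$ the output satisfies $y_V(\hat x/\lambda)<1/4$. Lemma 3 then gives $\|\nabla f(\hat x)\|\ge\mu\lambda/(16n^2)=2\epsilon$. Averaging over the random instance yields a fixed instance on which the protocol fails with probability greater than $1/2$. ∎

### B.4 Proof of Corollary 4

For small $\epsilon$, the instances of Theorem 3 with the least allowed $N$ are compact. This gives the lower bound.

For the upper bound, we implement FSL-TWIN under Definition 1. Shared randomness selects the samples. All rounding is to a grid of step $c_0\epsilon^2/\sqrt{d+p+q}$, for a small constant $c_0$.

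At the end of an epoch, the client side rounds $x$. It uploads its iterates and traces, together with $z$, $\partial_xz$ and the labels for the next epoch's samples. One preliminary epoch makes this upload at the initial point. The server rounds all $w_j$, computes and rounds the exact traces, and then computes and rounds $g^0$. It sends $x$, $g_c^0$ and the items in Step 2 of Algorithm 1. Both sides continue from these rounded values, so their copies agree.

The rounding rule does not depend on the new epoch's weights or mini-batches $X_t$. Hence (B.3) holds with $\mathcal E\le C/b_0+Cc_0^2\epsilon^4$. Since $f$ is $C$-Lipschitz, rounding raises it by at most $Cc_0\epsilon^2$ per epoch. For $l\le1/\epsilon$ and suitable $T,b_0=\mathcal O(\epsilon^{-2})$, a random iterate thus satisfies $\mathbb E\|\nabla f\|^2\le\epsilon^2/10$. It is $\epsilon$-stationary with probability at least $0.9$.

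Inequality (B.3) also gives $\sum_{t<T}|g^t|^2=\mathcal O(1)$. By Markov's inequality and Cauchy–Schwarz, all iterates stay within $\mathcal O(1/\epsilon)$ of the initial point with probability at least $0.95$. Exact activations are Lipschitz in $\theta$, and exact backward gradients and the blocks of $g^0$ are bounded. On this event, every transmitted number has $\mathrm{polylog}(1/\epsilon)$ bits.

By a Chernoff bound, with probability at least $0.95$ every auxiliary model has $\mathcal O(l^2+\log T)$ units. Each message then has $l^2\,\mathrm{polylog}(1/\epsilon)$ bits. Choose $l=\lfloor\sqrt S/\mathrm{polylog}(1/\epsilon)\rfloor$, and abort if a message exceeds $S$ bits. An epoch uses $\mathcal O(l^3+b_0)\le U$ evaluations. The protocol succeeds with probability at least $0.8$ in $1+T/l=\tilde{\mathcal O}(1/(\sqrt S\epsilon^2))$ epochs. ∎
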